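\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{ndef}{Definition}
\newtheorem{nlem}{Lemma}
\newtheorem{nexp}{Example}
\newtheorem{nthm}{Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{On the Hardness of Load Shedding in Complex Event Processing:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Complex Event Processing (CEP) system that runs short of memory must discard events, and it then loses the queries that need them. He, Barman and Naughton showed that the best choice among $n$ event types, for queries of unrestricted length, cannot be approximated within $2^{(\log n)^\delta}$ for some $\delta>0$, unless 3SAT can be solved in time $2^{N^{3/4+\epsilon}}$. Their proof inherits its gap from a chain of earlier hardness theorems. In this paper we replace the whole chain by one deterministic reduction from exact 3SAT. It follows Lin's threshold graph method, and its analysis needs only the dimension of a subspace and the number of roots of a univariate polynomial. Under the same assumption, it gives the theorem for every $\delta<2/3$. A short additional argument carries the conditional bound over to fractional and dual-bound load shedding, again for queries of unrestricted length.
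\end{abstract}

\section{Introduction}

A CEP system watches a stream of events and reports the patterns that its users have registered. A warehouse, for example, may ask to be told whenever a parcel is scanned, loaded, and then scanned at the wrong depot. To find such patterns the system has to remember recent events. During a burst they may not all fit in memory, and some must be \emph{shed}. Since one kind of event can serve many queries, and one query needs several kinds of events, the shedding decisions cannot be made one at a time.

He, Barman and Naughton~\cite{HBN} formulated this task as a family of optimization problems. Their central hardness theorem concerns \emph{integral memory-bound load shedding} (IMLS), and it explains why their algorithms for IMLS either exceed the budget or restrict the input. It states that IMLS with $n$ event types has no $2^{(\log n)^\delta}$-approximation, for some $\delta>0$, unless $\mathrm{3SAT}\in\mathrm{DTIME}(2^{N^{3/4+\epsilon}})$ \cite[Theorem~2]{HBN}. This is the theorem we reprove. We do not revisit their algorithms.

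A reader of~\cite{HBN} will find that the proof there takes only a few lines. Those lines, however, are the last link of the chain
\[
\text{3SAT}\ \longrightarrow\ \text{gap Balanced Biclique}\ \longrightarrow\ \text{gap Densest $k$-Subhypergraph}\ \longrightarrow\ \text{gap IMLS},
\]
and the work is done in the first two links~\cite{FK,HJK}. We give a complete proof that quotes no hardness theorem. It uses no PCP, no gap amplification and no character sums.

The idea is to look at what is shed. We cut the variables of a formula into $k$ blocks, and take as event types the triples of block assignments that falsify no clause. The memory budget forces $\binom k3$ triples out. These triples can involve as few as $k$ block assignments exactly when the formula is satisfiable. The queries are designed so that involving a $(k+1)$st assignment loses almost all of the remaining utility. This plan is adapted from Lin~\cite{Lin}. Our observation is that the set system it requires, normally the hard part, can here be taken from the small-bias construction of Alon, Goldreich, H{\aa}stad and Peralta~\cite{AGHP} and verified in a paragraph.

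Sections~\ref{sec:background} and~\ref{sec:problem} define the model and the problem, and Section~\ref{sec:related} compares our argument with earlier ones. Section~\ref{sec:imls} contains the entire proof of the main theorem. Sections~\ref{sec:fmls} and~\ref{sec:dual} treat the fractional and dual-bound variants, and Section~\ref{sec:conclusions} concludes.

\section{Background: Complex Event Processing}
\label{sec:background}

We use the model of~\cite{HBN}. Every event in the stream has a time stamp and a type from a finite set $\Sigma=\{E_j\}$. A query $Q_i$ lists some event types, and a match is a subsequence of the stream that has those types, in that order, within a given time window. For our purposes only the types that occur in a query matter. We therefore identify $Q_i$ with a nonempty subset of $\Sigma$.

\section{CEP Load Shedding}
\label{sec:problem}

Keeping all events of type $E_j$ takes memory $\lambda_jm_j$, the arrival rate times the size of an event. Query $Q_i$ has \emph{value} $n_iw_i$, the expected rate of matches times the weight of a match. These numbers and a memory budget $M$ are part of the input.

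\begin{ndef}
In \textbf{IMLS} we choose a set $D\subseteq\Sigma$ of event types to shed:
\begin{align*}
\text{\rm(IMLS)}\qquad \max\ & \sum_{i:\ Q_i\cap D=\emptyset} n_iw_i\\
\text{\rm s.t.}\ & \sum_{E_j\notin D}\lambda_jm_j\le M .
\end{align*}
A query disjoint from $D$ \textbf{survives}, and the objective is the \textbf{utility} of $D$.
\end{ndef}

All our instances have \emph{unit costs}, that is, $\lambda_jm_j=1$ for every $j$. The constraint then reads $|D|\ge|\Sigma|-M$.

\begin{nexp}
Take four event types of unit cost and $M=3$. Let the queries $\{E_1,E_2\}$, $\{E_2,E_3\}$ and $\{E_1,E_3,E_4\}$ have values $2$, $1$ and $2$. Shedding $E_1$, $E_2$, $E_3$ or $E_4$ leaves utility $1$, $2$, $2$ or $3$, respectively, so it is best to shed $E_4$.
\end{nexp}

We write $n=|\Sigma|$, denote the optimal utility by $\OPT$, and take logarithms to base two. A \emph{$\rho$-approximation} is a deterministic polynomial-time algorithm that returns a feasible solution of utility at least $\OPT/\rho$. We assume that repeated clauses have been deleted from 3SAT formulas, so that a formula on $N$ variables has length polynomial in $N$.

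\section{Related work}
\label{sec:related}

With unit costs and unit values, IMLS is the Densest $k$-Subhypergraph problem. The bound used in~\cite{HBN} is due to Hajiaghayi et al.~\cite{HJK}, who derive it from the theorem of Feige and Kogan~\cite{FK} on balanced bicliques. In terms of the shed set, the same problem is Maximum $k$-Set Intersection. Xavier~\cite{Xavier} proved polynomial-factor hardness for it under an assumption on randomized subexponential time, by way of Khot's quasi-random PCP~\cite{Khot}.

Queries of length two give Densest $k$-Subgraph. Manurangsi~\cite{Man} proved almost-polynomial hardness for this case, starting from a PCP theorem. The revised version of that paper reports that the Exponential Time Hypothesis has been refuted, and assumes instead that 3SAT has no $O(2^{N^{1-\gamma}})$-time algorithm for any $\gamma>0$ (\emph{Almost-ETH}). Our theorems are stated as implications and do not use the Exponential Time Hypothesis. Rashkovits~\cite{Rash} recently derived NP-hardness of some constant factor for Densest $k$-Subgraph, assuming intermediate results of a 2026 preprint on Sparsest Cut. Our reduction uses long queries and does not recover these results on graphs.

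The closest work is Lin's~\cite{Lin}. It creates a gap for Maximum $k$-Set Intersection by composing a Clique instance with a \emph{threshold graph}, in which sets of $k$ vertices have many more common neighbors than sets of $k+1$ vertices. The short form of this composition is recorded, and attributed to Lin, by Bukh, Karthik and Narayanan \cite[footnote~6]{BKN}. We use it with triples in place of edges. In both papers the difficulty lies in the threshold graph. Lin's explicit construction uses Weil's character sum bound, while~\cite{BKN} gives a randomized construction analyzed by algebraic geometry. Karthik and Livni-Navon~\cite{KL} obtain threshold graphs of a different, partitioned kind from error-correcting codes, and apply them to covering problems.

The graphs of~\cite{Lin,BKN} give any $k+1$ vertices a number of common neighbors bounded in terms of $k$ alone. An approximation ratio does not need this. It needs only a large \emph{ratio} between the two counts, and almost $(k+1)$-wise independence~\cite{NN,AGHP} supplies one. Lemma~\ref{lem:sets} below is the powering construction of~\cite{AGHP}, taken over $\F_q$, with its usual root count. Thus neither the composition nor the construction is new. What we contribute is their combination into a short and self-contained proof of the load shedding theorem.

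\section{Memory-bound load shedding}

\subsection{The integral variant (IMLS)}
\label{sec:imls}

Exact IMLS is NP-hard by the reduction of~\cite{HBN}, applied to graphs. Take the vertices as event types and the edges as queries, with unit costs, unit values and $M=k$. Then utility $\binom k2$ is attainable exactly when there is a $k$-clique. Our main theorem concerns approximation.

\begin{nthm}
\label{thm:main}
Fix an integer $a\ge1$ and a real number $0<\delta<\frac{a}{a+1}$. Suppose that IMLS with unit costs and queries of unrestricted length has a $2^{(\log n)^\delta}$-approximation. Then 3SAT on $N$ variables can be decided in deterministic time $2^{O(N^{(a+1)/(a+2)})}$.
\end{nthm}

For example, $a=2$ allows every $\delta<2/3$ and gives time $2^{O(N^{3/4})}$, which is $O(2^{N^{3/4+\epsilon}})$ for every $\epsilon>0$. This is \cite[Theorem~2]{HBN} with an explicit $\delta$, whether the size of a formula is taken to be its length or its number of variables. Larger values of $a$ exclude every $\delta<1$ under Almost-ETH.

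\subsubsection{A short list of sets}

A random set that includes each element independently with probability $1/q$ contains a given set $U$ with probability $q^{-|U|}$. We need a short explicit list of sets that behaves similarly at sizes $k$ and $k+1$.

\begin{nlem}
\label{lem:sets}
Let $h,k\ge1$ be integers and let $q\ge2$ be a power of two. In deterministic time $(hq^k)^{O(1)}$ one can list $L\ge q^{k+1}$ subsets of $\{1,\dots,h\}$, possibly with repetitions, such that the fraction $\mu(U)$ of listed sets that contain $U$ satisfies
\[
\mu(U)\ge q^{-k}\quad\text{if } |U|=k,
\qquad\qquad
\mu(U)\le 2q^{-k-1}\quad\text{if } |U|>k .
\]
\end{nlem}

\begin{proof}
Let $K$ be the smallest extension field of $\F_q$ with $|K|\ge hq^{2k+2}$, so that $|K|<hq^{2k+3}$. For every $z\in K$ and every $\F_q$-linear map $f:K\to\F_q$, list the set
\[
W_{z,f}=\{\,u\in\{1,\dots,h\}:\ f(z^u)=0\,\}.
\]
There are $L=|K|^2$ sets. The two fields can be built by exhaustive search for irreducible polynomials, so the list takes time $|K|^{O(1)}$.

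Fix $U$, and let $r(z)$ be the dimension of the $\F_q$-span of $\{z^u:u\in U\}$. A fraction $q^{-r(z)}$ of the maps $f$ vanish on this span. Hence
\[
\mu(U)=\frac1{|K|}\sum_{z\in K}q^{-r(z)} .
\]
The first bound follows from $r(z)\le|U|$.

For the second bound we may assume $|U|=k+1$, since shrinking $U$ cannot decrease $\mu(U)$. Then $r(z)=k+1$ unless $z$ is a root of a nonzero polynomial $\sum_{u\in U}c_uX^u$ with coefficients in $\F_q$. There are fewer than $q^{k+1}$ such polynomials, and each has at most $h$ roots. Therefore
\[
\mu(U)\le q^{-k-1}+\frac{hq^{k+1}}{|K|}\le 2q^{-k-1}. \qedhere
\]
\end{proof}

\subsubsection{A direct reduction from 3SAT}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varphi$ be a 3SAT formula on $N$ variables. We may assume that $N$ exceeds any given constant. Put
\[
k=\lceil N^{1/(a+2)}\rceil\ge3,\qquad q=2^{k^a}.
\]
After adding unused variables, split the variables into $k$ blocks of size $k^{a+1}$. Let $V$ be the set of all pairs consisting of a block and a truth assignment to that block. Number its elements $1,\dots,h$, where $h=k\,2^{k^{a+1}}=kq^k$, and apply Lemma~\ref{lem:sets}.

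\medskip\noindent\textbf{The instance.}
Call a three-element subset of $V$ \emph{good} if its elements belong to three different blocks and together falsify no clause. Here a clause is falsified when all its literals are assigned and false. A satisfying assignment yields $k$ elements of $V$ all of whose triples are good. So if there are fewer than $\binom k3$ good triples, we reject $\varphi$ at once.

Otherwise let $\Sigma$ consist of the good triples and one extra type $*$, whose only purpose is to keep queries nonempty. Use unit costs and $M=|\Sigma|-\binom k3$, so that at least $\binom k3$ types must be shed. For each of the $L$ listed sets $W$, create a query of value one,
\[
Q_W=\{*\}\cup\{\,t:\ t\text{ is a good triple and } t\not\subseteq W\,\}.
\]
Identical queries may be merged by adding their values.

Shedding $*$ gives utility zero. If instead we shed a set $D$ of triples with union $U\subseteq V$, then $Q_W$ survives exactly when every triple of $D$ lies in $W$, that is, when $U\subseteq W$. \emph{The utility of $D$ is therefore $L\mu(U)$.}

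\medskip\noindent\textbf{The gap.}
If $\varphi$ is satisfiable, shed the $\binom k3$ triples of a satisfying assignment. Then $|U|=k$, and
\begin{equation}
\label{eq:yes}
\OPT\ge Lq^{-k}.
\end{equation}

Conversely, suppose that a feasible set $D$ of triples has $|U|\le k$. Since $|D|\ge\binom k3$, we must have $|U|=k$, and every triple in $U$ is good. Any two elements of $U$ lie in a common triple, so they belong to different blocks. Thus $U$ assigns every variable exactly once. The variables of each clause lie within some three blocks, so no clause is falsified and $\varphi$ is satisfiable. Consequently, if $\varphi$ is unsatisfiable, every feasible set of triples has $|U|>k$, and
\begin{equation}
\label{eq:no}
\OPT\le 2Lq^{-k-1}.
\end{equation}

\medskip\noindent\textbf{The decision.}
The instance is built in time $(hq^k)^{O(1)}=2^{O(k^{a+1})}$. In particular $\log n=O(k^{a+1})$. Since $(a+1)\delta<a$, for large $N$ we have
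\[
2^{(\log n)^\delta}\le 2^{O(k^{(a+1)\delta})}<2^{k^a-1}=q/2 .
\]
By~\eqref{eq:yes} and~\eqref{eq:no}, the approximation algorithm returns utility greater than $2Lq^{-k-1}$ if and only if $\varphi$ is satisfiable. The total time is $2^{O(k^{a+1})}=2^{O(N^{(a+1)/(a+2)})}$.
\end{proof}

\subsection{The fractional variant (FMLS)}
\label{sec:fmls}

In the fractional variant, events of type $E_j$ are sampled at a rate $x_j$ of our choice:
\begin{align*}
\text{(FMLS)}\qquad \max\ & \sum_i n_iw_i\prod_{E_j\in Q_i}x_j\\
\text{s.t.}\ & \sum_j\lambda_jm_jx_j\le M,\qquad 0\le x_j\le1 .
\end{align*}
This problem is shown to be NP-hard in~\cite{HBN}. The gap constructed above extends to it.

\begin{nthm}
\label{thm:fmls}
Theorem~\ref{thm:main} also holds for FMLS with unit costs and queries of unrestricted length.
\end{nthm}

The idea is to split each event type into many copies, all of which its queries require, so that sampling gains almost nothing. The proof is in Appendix~\ref{app:fmls}.

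\section{Dual-bound load shedding}
\label{sec:dual}

The dual-bound problems IDLS and FDLS of~\cite{HBN} add a CPU budget $C$ to IMLS and FMLS. Producing all matches of $Q_i$ takes CPU time $n_ic_i$, and query results may be dropped to stay within the budget. When $C=\sum_i n_ic_i$, nothing needs to be dropped and the memory-bound problems are recovered. Hence Theorems~\ref{thm:main} and~\ref{thm:fmls} hold for IDLS and FDLS, respectively.

\section{Conclusions and future work}
\label{sec:conclusions}

We have derived the inapproximability theorem for memory-bound load shedding from exact 3SAT, under its original assumption, with one reduction and one elementary lemma. The reduction relies on long queries and on a budget that holds almost all event types. It would be interesting to find an equally elementary proof for queries of bounded length.

\appendix

\section{Proof of Theorem~\ref{thm:fmls}}
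\label{app:fmls}

\begin{proof}
Take the IMLS instance from the proof of Theorem~\ref{thm:main}. It has integer budget $M\ge1$, total query value $L$, and optimum $\OPT$. Replace each event type by $R=ML$ copies of unit cost, let each query require all copies of its types, and set the budget to $RM$. We claim that the resulting FMLS instance has optimum $\OPT'$ with
\[
\OPT\le\OPT'\le\OPT+1 .
\]
For the first inequality, keep all copies of the types kept by an optimal integral solution.

For the second, take any feasible rates and keep each copy independently with probability equal to its rate. The FMLS objective is the expected value of the surviving queries. The number $X$ of copies kept satisfies $\operatorname{Var}X\le\mathbb{E}X\le RM$, so Chebyshev's inequality gives
\[
\Pr[X\ge R(M+1)]\le\frac{RM}{R^2}=\frac1L .
\]
If $X<R(M+1)$, at most $M$ original types have all their copies kept, and the surviving queries have value at most $\OPT$. In every case they have value at most $L$. The claim follows.

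By~\eqref{eq:yes}, \eqref{eq:no} and $L\ge q^{k+1}$, we have $\OPT'\ge Lq^{-k}$ when $\varphi$ is satisfiable, and $\OPT'\le3Lq^{-k-1}$ when it is not. The new instance is still built in time $2^{O(k^{a+1})}$, so the assumed approximation ratio on it is less than $q/3$ for large $N$. Comparing the returned utility with $3Lq^{-k-1}$ therefore decides $\varphi$ in time $2^{O(N^{(a+1)/(a+2)})}$.
\end{proof}

\end{document}
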